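# A heat-flow proof of universality for quantum measure transport

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quantum particle can serve as a sampler if a potential can steer its position distribution to a prescribed target. Savinson, Bryutkin and co-workers recently proved that, on a periodic domain, smooth positive targets can be reached exactly and all others approximately. Their construction chooses a density path and then obtains the phase from a family of variable-coefficient elliptic equations. Here we show that these equations can be avoided. Along the heat flow, the required phase is minus the logarithm of the density. A change of clock brings this flow smoothly to the uniform state in finite time, and a second flow, run backwards, leads from there to the target. The wavefunction and the potential are explicit, and the proof uses only calculus and Fourier series. It holds in every dimension, for every smooth initial phase and every propagation time, and it also allows the terminal phase to be prescribed.

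---

Quantum measure transport (QMT) generates samples by evolving a wavefunction in a designed potential and measuring its position [1]. Its main theoretical result is a universality theorem. From any smooth positive density with any smooth phase, and in any given time, a smooth real potential brings the position distribution arbitrarily close to any probability measure in the Wasserstein distance $W_2$. Smooth positive targets are reached exactly.

Known arguments for results of this kind rely on an existence theorem to move the density. The proof in ref. [1] interpolates between the endpoint densities and solves $-\operatorname{div}(\rho\nabla S)=m\,\partial_t\rho$ for the phase $S$. This step uses the Poincaré inequality, the Lax–Milgram theorem, elliptic regularity of all orders, smoothness of operator inversion and Sobolev embedding. A second construction in ref. [1] uses the regularity theory of optimal transport. For the harder problem with finitely many control profiles, Beauchard and Pozzoli [2] prove approximate controllability using theorems of Moser and Thurston on diffeomorphisms, and Nersesyan [3] uses those of Brenier and Caffarelli.

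The heat equation offers a transport whose velocity, $-\nabla\log\rho$, is known in advance. This velocity has been used to build maps with a prescribed Jacobian [4], cartograms [5], contractive transport maps [6] and diffusion samplers [7]. In density control, Elamvazhuthi and co-workers accelerate a diffusion so that it reaches equilibrium in finite time [8], and reverse a diffusion to obtain a feedback law [9]. In quantum mechanics, the fast-forward method of Masuda and Nakamura changes the speed of an evolution by rescaling its phase [10]. Here we combine these ideas into a short proof of the universality theorem in which the phase never has to be solved for.

## Principles of heat-flow control

Consider the Schrödinger equation

$$
i\hbar\,\partial_t\psi=-\frac{\hbar^2}{2m}\Delta\psi+V\psi \tag{1}
$$

on the torus $\Omega=\mathbb R^d/(L\mathbb Z)^d$, for $0\le t\le t'$. In units with $\hbar=m=L=1$, a wavefunction $\psi=\sqrt\rho\,e^{iS}$ with $\rho>0$ solves equation (1) for some real potential exactly when [11]

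$$
\partial_t\rho+\operatorname{div}(\rho\nabla S)=0. \tag{2}
$$

For $S=-\log\rho$, equation (2) is the heat equation. Hence, if $h(x,s)$ is a positive solution of $\partial_sh=\Delta h$ and $b(t)\geq0$ is any smooth clock, then

$$
\psi(x,t)=h\big(x,b(t)\big)^{\frac12-i\dot b(t)} \tag{3}
$$

is a Schrödinger evolution with a real potential.

We take $b(t)=1/(T-t)$ near a chosen time $T$. Each nonconstant Fourier mode of the density then carries a factor $e^{-\lambda/(T-t)}$, which vanishes at $T$ with all its derivatives. The wavefunction therefore merges smoothly into the constant state $\psi=1$. A nonconstant initial phase is removed beforehand, by following the free evolution briefly and rewinding it. Treating the target in the same way and reversing time completes the trajectory. Supplementary Notes 1 and 2 give the full proof.

## Discussion and outlook

The proof shares two elementary steps with ref. [1]: reading off the potential from the wavefunction, and smoothing a general target with a Gaussian. The simplification lies in the central step, which connects two smooth states.

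| Task | Ref. [1] | This work |
|---|---|---|
| Density | Interpolant with a prescribed initial slope | Heat flow |
| Existence of the phase | Poincaré inequality and Lax–Milgram theorem | $S=-\dot b\log\rho$ |
| Smoothness in space | Elliptic regularity and Sobolev embedding | Termwise differentiation |
| Smoothness in time | Smooth inversion of an operator family on every Sobolev space | Smoothness of $e^{-1/y}$ |
| Initial phase | Compatibility condition and elliptic uniqueness | Free evolution, rewound |

Reference [1] reaches its targets through an intermediate statement, that every compatible density path can be followed. Our proof does not need this statement. For completeness, Supplementary Note 3 derives it separately from a geometric series. We do not treat the extension to absorbing layers.

The explicit potential passes through the uniform density even when the input and target are close, so it is not designed to be small. It could, however, serve as a starting point for numerical optimization.

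## Supplementary Note 1. Admissible pairs and changes of clock

This note fixes the notation and proves two classical identities, due to Madelung [11] and to Masuda and Nakamura [10].

### 1.1 Units and Fourier series

Let $d\ge1$ and $\hbar,m,L,t'>0$ be arbitrary. We measure length in units of $L$, time in units of $mL^2/\hbar$, the potential in units of $\hbar^2/(mL^2)$ and the phase in units of $\hbar$, and we renormalize $\psi$. This changes $t'$ and $W_2$ only by constant factors, so we assume $\hbar=m=L=1$ from now on. The uniform probability density is then $1$. A dot denotes a derivative in $t$, and $Z$ denotes a standard Gaussian vector in $\mathbb R^d$.

For $k\in\mathbb Z^d$, put $e_k(x)=e^{2\pi ik\cdot x}$ and $\lambda_k=4\pi^2|k|^2$, so that $\Delta e_k=-\lambda_ke_k$. A smooth function $g$ on $\Omega$ is the sum of its Fourier series, and its coefficients $\hat g(k)$ decay faster than every power of $|k|$. The Weierstrass test therefore gives the following rule.

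**(F)** Let $c_k(t)$ be smooth functions on an interval. Suppose that, for each $j\ge0$, $\sup_t|c_k^{(j)}(t)|$ grows at most polynomially in $|k|$. Then $\sum_k\hat g(k)c_k(t)e_k(x)$ is smooth in $(x,t)$ and can be differentiated term by term.

### 1.2 The potential and the clock

An *admissible pair* on an interval $I$ is a pair $(\rho,S)$ of smooth real functions on $\Omega\times I$ that satisfies $\rho>0$ and equation (2).

**Lemma 1 (Madelung identity).** *Let $\rho>0$ and $S$ be smooth real functions on $\Omega\times I$, and set*

$$
\psi=\sqrt\rho\,e^{iS},\qquad V=\frac{i\,\partial_t\psi+\frac12\Delta\psi}{\psi}. \tag{4}
$$

*The smooth function $V$ is real if and only if $(\rho,S)$ is admissible. In that case, $\psi$ is the only solution of equation (1) in $C^1(I;L^2)\cap C(I;H^2)$ with its initial value.*

*Proof.* The first claim follows from

$$
\rho\operatorname{Im}V=\operatorname{Re}(\overline\psi\,\partial_t\psi)+\tfrac12\operatorname{div}\operatorname{Im}(\overline\psi\,\nabla\psi)=\tfrac12\big[\partial_t\rho+\operatorname{div}(\rho\nabla S)\big].
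$$

Equation (1) holds by the definition of $V$. If $V$ is real, the difference $\phi$ of two solutions satisfies $\frac{d}{dt}\int|\phi|^2=2\operatorname{Im}\int\big(\tfrac12|\nabla\phi|^2+V|\phi|^2\big)=0$, which gives uniqueness. ∎

**Lemma 2 (Change of clock).** *If $(r,\Phi)$ is admissible on $J$ and $\tau:I\to J$ is smooth, not necessarily monotone, then*

$$
\rho(x,t)=r(x,\tau(t)),\qquad S(x,t)=\dot\tau(t)\,\Phi(x,\tau(t))
$$

*is admissible on $I$.*

*Proof.* Both terms of equation (2) are multiplied by $\dot\tau$. ∎

## Supplementary Note 2. Controllability and universal approximation

This note steers an arbitrary input to the uniform state and deduces the universality theorem by time reversal.

### 2.1 Relaxation to the uniform state

**Proposition 3 (Finite-time relaxation).** *Let $\rho_0\in C^\infty(\Omega)$ be a strictly positive probability density, let $S_0\in C^\infty(\Omega)$ be real, and let $T>0$. There is an admissible pair on $[0,\infty)$ that equals $(\rho_0,S_0)$ at $t=0$ and equals $(1,0)$ for $t\ge T$.*

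*Proof.* Fix a smooth $\chi:\mathbb R\to[0,1]$ with $\chi=1$ on $(-\infty,1]$ and $\chi=0$ on $[2,\infty)$.

*Removing the phase.* Let $\psi_0=\sqrt{\rho_0}\,e^{iS_0}$. By (F),

$$
u(x,s)=\sum_k\hat\psi_0(k)\,e^{-i\lambda_ks/2}e_k(x)
$$

is a smooth solution of equation (1) with $V=0$ and $u(\cdot,0)=\psi_0$. Choose $0<\epsilon<T/6$ so that $\operatorname{Re}(u/\psi_0)>0$ on $\Omega\times[0,2\epsilon]$. The principal argument of $u/\psi_0$ is smooth there, so $\big(|u|^2,\ S_0+\operatorname{Arg}(u/\psi_0)\big)$ is admissible on $[0,2\epsilon]$ by Lemma 1.

Apply Lemma 2 with the clock $a(t)=t\,\chi(t/\epsilon)$, which maps $[0,\infty)$ into $[0,2\epsilon]$. The resulting pair starts at $(\rho_0,S_0)$, because $a(0)=0$ and $\dot a(0)=1$. It equals $(\rho_0,0)$ for $t\ge2\epsilon$, where $a=\dot a=0$.

*Flattening the density.* For $s\ge0$, let

$$
h(x,s)=\sum_k\hat\rho_0(k)\,e^{-\lambda_ks}e_k(x)=\mathbb E\,\rho_0\big(x+\sqrt{2s}\,Z\big).
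$$

The two expressions agree because $\mathbb E\,e_k(\sqrt{2s}\,Z)=e^{-\lambda_ks}$. The first shows, by (F), that $h$ is smooth and $\partial_sh=\Delta h$. The second shows that $h>0$. Since $h\nabla\log h=\nabla h$, the pair $(h,-\log h)$ is admissible on $[0,\infty)$.

Apply Lemma 2 with the clock

$$
b(t)=\frac{1-\chi\big(t/(3\epsilon)\big)}{T-t},\qquad 0\le t<T.
$$

The resulting pair equals $(\rho_0,0)$ for $t\le3\epsilon$, so it agrees with the previous pair on $[2\epsilon,3\epsilon]$. Switching from the previous pair to this one inside that interval gives an admissible pair $(\rho,S)$ on $[0,T)$ that starts at $(\rho_0,S_0)$.

*Smoothness at $T$.* Extend $(\rho,S)$ by $(1,0)$ for $t\ge T$. Let $\eta(y)=e^{-1/y}$ for $y>0$ and $\eta(y)=0$ for $y\le0$. This function is smooth, and it and each of its derivatives are bounded. Because $\hat\rho_0(0)=1$,

$$
\rho(x,t)=1+\sum_{k\ne0}\hat\rho_0(k)\,\eta\!\left(\frac{T-t}{\lambda_k}\right)e_k(x)\qquad\text{for all }t>6\epsilon .
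$$

Here $\lambda_k\ge1$, so (F) shows that $\rho$ is smooth across $T$. Thus $\ell=\log\rho$ is smooth and vanishes for $t\ge T$. For $6\epsilon<t<T$, Taylor's formula at $T$ gives

$$
S(x,t)=-\frac{\ell(x,t)}{(T-t)^2}=-\int_0^1(1-\theta)\,(\partial_t^2\ell)\big(x,T+\theta(t-T)\big)\,d\theta .
$$

The integral is smooth for all $t>6\epsilon$ and vanishes for $t\ge T$, so $S$ is also smooth across $T$. Equation (2) holds for $t\ne T$, and therefore at $T$ by continuity. ∎

### 2.2 Exact controllability

We now join two relaxations at their common endpoint, a standard device in the control of reversible systems.

**Theorem 4 (Exact controllability).** *Let $t'>0$, let $\rho_0,\rho_1\in C^\infty(\Omega)$ be strictly positive probability densities, and let $S_0,S_1\in C^\infty(\Omega)$ be real. There is a real $V\in C^\infty(\Omega\times[0,t'])$ for which the unique solution of equation (1) starting at $\sqrt{\rho_0}\,e^{iS_0}$ satisfies $\psi(\cdot,t')=\sqrt{\rho_1}\,e^{iS_1}$.*

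*Proof.* Apply Proposition 3 with $T=t'/3$ to $(\rho_0,S_0)$ and to $(\rho_1,-S_1)$. Reverse the second pair by Lemma 2 with $\tau(t)=t'-t$, so that it equals $(\rho_1,S_1)$ at time $t'$. Both pairs now equal $(1,0)$ on $[t'/3,2t'/3]$. Using the first for $t\le t'/2$ and the second for $t\ge t'/2$ therefore gives an admissible pair on $[0,t']$ with the required endpoints. Lemma 1 supplies $V$. ∎

### 2.3 Universal approximation

The next statement is the theorem "Universal density approximation by QMT" of ref. [1], stated there for $d=1,2$. The smoothing step in its proof is the same as in that reference.

**Theorem 5 (Universality).** *Fix $t'>0$, a strictly positive probability density $\rho_0\in C^\infty(\Omega)$ and a real phase $S_0\in C^\infty(\Omega)$. For every probability measure $\mu$ on $\Omega$ and every $\delta>0$, there is a real $V_\delta\in C^\infty(\Omega\times[0,t'])$ for which the solution of equation (1) starting at $\sqrt{\rho_0}\,e^{iS_0}$ satisfies*

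$$
W_2\big(|\psi(\cdot,t')|^2dx,\ \mu\big)<\delta ,
$$

*where $W_2$ is taken with respect to the periodic distance.*

*Proof.* Let $Y\sim\mu$ be independent of $Z$, let $0<\sigma<\delta/\sqrt d$, and set $X=Y+\sigma Z$ modulo $\mathbb Z^d$. The density of $X$ is

$$
\rho_1(x)=\int_\Omega G(x-y)\,d\mu(y),\qquad G(x)=(2\pi\sigma^2)^{-d/2}\sum_{n\in\mathbb Z^d}e^{-|x-n|^2/(2\sigma^2)} .
$$

It is smooth and strictly positive because $G$ is. The coupling $(X,Y)$ gives $W_2(\rho_1dx,\mu)^2\le\mathbb E|\sigma Z|^2=d\sigma^2<\delta^2$. Theorem 4 with $S_1=0$ reaches $\rho_1$ exactly. ∎

**Remark 6 (The potential).** For an admissible pair, equation (4) expands to

$$
V=-\partial_tS-\tfrac12|\nabla S|^2+\frac{\Delta\sqrt\rho}{2\sqrt\rho}.
$$

During the heat stage, $S=-\dot b\log\rho$ and $\partial_t\rho=\dot b\,\Delta\rho$. The potential that generates the wavefunction (3) is therefore

$$
V=\ddot b\,\log\rho+\Big(2\dot b^2+\frac12\Big)\frac{\Delta\sqrt\rho}{\sqrt\rho}.
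$$

## Supplementary Note 3. Prescribed density paths

This note is not used in Theorems 4 and 5. It recovers the remaining assertion of the theorem "Density controllability" in ref. [1], in which the intermediate densities are also prescribed. We use the Neumann series familiar from Fourier solvers for periodic composites [12], which gives existence and joint smoothness of the phase in one estimate.

**Proposition 7 (Following a given path).** *Let $\rho\in C^\infty(\Omega\times[0,t'])$ be strictly positive, with unit mass at each time. Let $S_0\in C^\infty(\Omega)$ be real and satisfy $\partial_t\rho(\cdot,0)=-\operatorname{div}(\rho(\cdot,0)\nabla S_0)$. Then there is a phase $S$ for which $(\rho,S)$ is admissible. It is unique up to a function of time, and adding a constant makes $S(\cdot,0)=S_0$. With the potential (4), the evolution of $\sqrt{\rho(\cdot,0)}\,e^{iS_0}$ has density $\rho(\cdot,t)$ for all $t\in[0,t']$.*

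*Proof.* Put $M=\max\rho$, $\beta=1-\rho/M$ and $f=\partial_t\rho/M$. Then $0\le\beta\le q$ for some $q\in(0,1)$, and $f$ has zero spatial mean.

Let $\Delta^{-1}$ multiply the $k$-th Fourier coefficient by $-1/\lambda_k$ for $k\neq0$, and by $0$ for $k=0$. The operator $P=\nabla\Delta^{-1}\operatorname{div}$ multiplies the nonconstant modes of a vector field by the orthogonal projections $kk^{\mathsf T}/|k|^2$ and removes the constant mode. Its norm on $L^2$ is therefore at most one. Both operators preserve smoothness in $(x,t)$ and commute with all derivatives. Define

$$
v_0=-\nabla\Delta^{-1}f,\qquad v_{n+1}=P(\beta v_n).
$$

By the product rule, a derivative $\partial^\alpha v_n$ of order $j$ in $(x,t)$ is a sum of $(n+1)^j$ terms. In each term, at most $j$ of the $n$ factors $\beta$ are differentiated. Hence

$$
\sup_t\|\partial^\alpha v_n(\cdot,t)\|_{L^2}\le C_j\,(n+1)^jq^n,
$$

with $C_j$ independent of $n$. The Cauchy–Schwarz inequality, applied to Fourier series, bounds the supremum of a function by a constant times the sum of the $L^2$ norms of its spatial derivatives of order at most $d$. Thus $v=\sum_nv_n$ converges uniformly with all its derivatives, and

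$$
v=v_0+P(\beta v)=\nabla S,\qquad S=\Delta^{-1}\big[\operatorname{div}(\beta v)-f\big].
$$

The bracket has zero mean, so $\operatorname{div}v=\operatorname{div}(\beta v)-f$. Multiplying by $M$ gives equation (2).

At a fixed time, the difference $D$ of two phases satisfying equation (2) obeys $\operatorname{div}(\rho\nabla D)=0$. Then $\int\rho|\nabla D|^2=0$, so $D$ is constant. This proves uniqueness and shows that $S(\cdot,0)-S_0$ is constant. Lemma 1 gives the last claim. ∎
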